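\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathrm E}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\hL}{\widehat\Lambda}

\begin{document}
\begin{frontmatter}

\title{Limit Law and Strict Risk Reduction for Inequality Constrained Nonparametric Divergence Estimation in Panel Count Data with Separated Inspections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The knowledge that one recurrent event is more frequent than another can be imposed on panel count data through inequality constraints. In a parametric model, a constraint that the truth satisfies strictly has no first-order effect. We show that the opposite holds when the mean functions are unspecified. We study the minimum density power divergence estimator, with tuning parameter $0\le\gamma\le1$, of a bounded vector of mean functions whose increments lie in a convex cone. The inspection times are continuously distributed and separated, and the true intensity lies in the interior of the cone. For $\gamma>0$ the counts follow a Poisson model with a shared gamma frailty of known variance, except that a random fraction $o(m^{-1/3})$ of the $m$ subjects may report arbitrary counts. For $\gamma=0$ the counts need only have the correct mean and an exponential moment. At almost every time point, the error multiplied by $m^{1/3}$ converges in law, together with its second moments, to a limit determined by a Brownian complementarity system. If the score covariance is nonsingular, every tightening of the cone that keeps the truth in its interior strictly lowers the limiting mean squared error, weighted by the local Hessian of the divergence. For $w$ ordered event types, the ratio of the two risks can be as small as $w^{-2/3}+o(1)$. For one event type the limit is Chernoff's distribution, which gives the pointwise limit law of the Wellner--Zhang maximum likelihood estimator under separation.
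\end{abstract}

\begin{highlights}
\item Derives the pointwise limit law of cone constrained divergence estimators under separated inspections.
\item Shows that inactive constraints lower the Hessian-weighted asymptotic risk.
\item Covers the full nonparametric maximum likelihood estimator.
\end{highlights}

\end{frontmatter}

\section{Introduction}

In many studies of recurrent events, a subject is seen at a few visits and only the numbers of events between visits are recorded. Such observations are called panel count data; see Sun and Zhao \cite{SZ}. When several types of event are followed, a shared frailty accounts for their dependence. It is also often known beforehand that some types occur more frequently than others.

Goswami and Mondal \cite{GM} brought these features together with the density power divergence of Basu et al.\ \cite{BHHJ}. They fitted power-law mean functions under an exponential frailty and imposed inequalities between the parameters of two event types. They report smaller mean squared errors for the restricted estimators, in simulations where the true parameter satisfies both inequalities strictly. First-order parametric theory cannot produce such a gain, because a consistent estimator eventually satisfies an inactive constraint. This raises the question of when a correct but inactive constraint provably improves an estimator in large samples.

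We answer this question for unspecified mean functions. Here even the limit distribution has been missing. Sun and Kalbfleisch \cite{SK} introduced an isotonic estimator for one event type, and Wellner and Zhang \cite{WZ00} found its limit law. For the full Poisson likelihood, their limit theorem concerns a one-step ``toy'' estimator started at the true function. To our knowledge, the same law has not been established for the maximum likelihood estimator itself. Its global rate of convergence under separated inspections was obtained in \cite{WZ07}.

The difficulty is that the likelihood links the values of the estimator at different visits. Groeneboom \cite{G96} controlled these off-diagonal terms through integral equations for interval censoring with two separated inspections; see \cite{G25} for a recent account. Several event types add a second coupling, between components at the same time. The closest result here is that of Groeneboom, Maathuis and Wellner \cite{GMW}, who derived a coupled limit process for competing risks with one inspection per subject.

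This paper makes two contributions, both for separated inspections and a true intensity in the interior of the constraint cone. Theorem 1 gives the pointwise limit law and the limiting mean squared error of the restricted estimator. It allows any number of event types, any closed convex cone of nonnegative intensities, and any tuning parameter in $[0,1]$. Theorem 2 shows that a smaller cone gives a smaller limiting risk in the quadratic loss induced by the divergence, and a strictly smaller one if the score covariance is nonsingular. The usual projection inequality does not give this, since the estimator for the smaller cone is not in general a projection of the other estimator.

The proofs use several earlier ideas. From \cite{GMW} we take the comparison of two solutions by integration by parts, and the construction of the limit process from the estimator. Our local bound is an iteration over scales, in the manner of the regularity theory for variational problems \cite{Gi}. The off-diagonal terms are removed by a weak convergence argument in $L_2$. Theorem 2 rests on a scaling identity that makes the risk proportional to the optimal value of the limiting criterion. For one event type, this identity corresponds to the known relation between the risk of isotonic regression and its number of jumps \cite{MW,G11}. Chatterjee \cite{Ch} gives a related link between risk and optimal values in convex least squares.

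Section 2 describes the model and Section 3 the divergence criterion. Section 4 defines the restricted estimator and states its limit law. Section 5 compares constraints, and Section 6 gives two further consequences. The proofs are in the Appendices.

\section{Model Description}

There are $m$ independent and identically distributed subjects and $w$ event types. A generic subject is inspected at a random number $k\ge1$ of random times $T=(T_1,\dots,T_k)$, with $0=T_0<T_1<\dots<T_k\le\tau$. Let $N_{jl}$ be the number of events of type $j$ in $(T_{l-1},T_l]$, and put $N=(N_{jl})$. For a vector of mean functions $\Lambda:[0,\tau]\to[0,\infty)^w$, write
\[
x_{jl}=x_{jl}(\Lambda)=\Lambda_j(T_l)-\Lambda_j(T_{l-1}).
\]
The true mean function is $\Lambda_0$, and $x^0=x(\Lambda_0)$.

In the frailty model, the counts are independent Poisson variables with means $Zx_{jl}$, given a gamma variable $Z$ with mean one and fixed variance $\alpha\ge0$. Let $\bar n$ and $\bar x$ denote the sums of all entries of $n$ and $x$. Integrating out $Z$ gives
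\begin{equation}
f(n\mid x)=(1+\alpha\bar x)^{-\bar n-1/\alpha}\prod_{i=0}^{\bar n-1}(1+i\alpha)\prod_{j,l}\frac{x_{jl}^{n_{jl}}}{n_{jl}!}. \tag{1}
\end{equation}
For $\alpha=0$ the first factor is $e^{-\bar x}$, and (1) is the Poisson model of \cite{WZ00}. For $\alpha=1$ it is the exponential frailty model of \cite{GM}, with the frailty rate absorbed into $\Lambda$.

Throughout, $|\cdot|$ is the Euclidean norm, $|y|_J^2=y^TJy$, and $y\cdot z=y^Tz$.

\section{Minimum Density Power Divergence Estimator}

For $0<\gamma\le1$, the contribution of one subject to the divergence criterion is, up to a constant factor,
\begin{equation}
V(x,n)=\frac1{1+\gamma}\sum_{n'}f^{1+\gamma}(n'\mid x)-\frac1\gamma f^\gamma(n\mid x). \tag{2}
\end{equation}
For $\gamma=0$ we put $V=-\log f$. The estimator minimizes $\Pm V(x(\Lambda),N)$, where $\Pm$ is the average over subjects. This criterion need not be convex.

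Regard $V$ as a function of the values $y_l=\Lambda(T_l)\in\mathbb R^w$, and define
\[
\psi_l(x,n)=\frac{\partial V}{\partial y_l}(x,n),\qquad
H_{ll'}=\E\Big[\frac{\partial^2V}{\partial y_l\,\partial y_{l'}^T}(x^0,N)\,\Big|\,k,T\Big].
\]
The local versions of the two sandwich matrices are the $w\times w$ densities given by
\begin{align}
J_\gamma(t)\,dt&=\E\sum_{l}H_{ll}\,1\{T_l\in dt\}, \tag{3}\\
K_\gamma(t)\,dt&=\E\sum_{l}(\psi_l\psi_l^T)(x^0,N)\,1\{T_l\in dt\}. \tag{4}
\end{align}
The interaction between different visits is described by
\begin{equation}
Q(t,t')\,dt\,dt'=\E\sum_{l\ne l'}H_{ll'}\,1\{T_l\in dt,\ T_{l'}\in dt'\}. \tag{5}
\end{equation}

\section{Restricted Minimum Density Power Divergence Estimator}

Let $\cC\subset[0,\infty)^w$ be a closed convex cone with nonempty interior. A right-continuous function $g$ is called \emph{$\cC$-increasing} if $g(u')-g(u)\in\cC$ whenever $u<u'$. The orthant $[0,\infty)^w$ imposes monotonicity only. The cone $\{y_1\ge\dots\ge y_w\ge0\}$ also orders the intensities of the event types.

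Fix $L<\infty$. Let $\Theta(\cC)$ be the set of $\cC$-increasing functions on $[0,\tau]$ with $\Lambda(0)=0$ and $\max_j\Lambda_j(\tau)\le L$. The restricted estimator is any measurable choice of
\begin{equation}
\hL_\cC\in\underset{\Lambda\in\Theta(\cC)}{\arg\min}\ \Pm V(x(\Lambda),N). \tag{6}
\end{equation}
A minimizer exists, since the criterion is a lower semicontinuous function of finitely many values that range over a compact set.

\subsection*{4.1. The Limiting Optimality Conditions}

Let $\cC^*=\{z:z\cdot y\ge0\text{ for all }y\in\cC\}$. Fix $b\in\operatorname{int}\cC$, a positive definite matrix $J$, and a locally bounded Borel function $F$ from an interval to $\mathbb R^w$. A pair $(g,R)$ is a \emph{solution driven by $F$} if $g$ is $\cC$-increasing and, with $h(u)=g(u)-bu$,
\begin{gather}
R(u')-R(u)=F(u')-F(u)-J\int_u^{u'}h(v)\,dv\quad\text{for all }u,u', \tag{7}\\
R(u)\in\cC^*\quad\text{for all }u, \tag{8}\\
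\int R\cdot dg=0. \tag{9}
\end{gather}
These are the Karush--Kuhn--Tucker conditions for the formal criterion $\frac12\int|h|_J^2\,du-\int h\cdot dF$, with multiplier $R$. A solution on $\mathbb R$ is \emph{sublinear} if $h(u)=o(|u|)$ as $|u|\to\infty$.

\subsection*{4.2. Asymptotic Properties}

We use the following conditions.

\begin{itemize}
\item[\textbf{(R1)}] For some $0<s\le\sigma<\tau$, all inspections lie in $[\sigma,\tau]$ and $T_l-T_{l-1}\ge s$. The measures $\Pr(k\ge l,\,T_l\in\cdot)$ and $\Pr(k\ge l',\,(T_l,T_{l'})\in\cdot)$, $l<l'$, have bounded densities. The sum over $l$ of the former densities is bounded away from zero on $[\sigma,\tau]$.

\item[\textbf{(R2)}] The function $\Lambda_0\in\Theta(\cC)$ is absolutely continuous on $[\sigma,\tau]$, with $\Lambda_0'\in\operatorname{int}\cC$ almost everywhere there. The coordinates of $\Lambda_0(\sigma)$ are positive.

\item[\textbf{(R3)}] If $\gamma=0$, then $\E[N\mid k,T]=x^0$ and $\E[e^{a_0\bar N}\mid k,T]$ is bounded for some $a_0>0$.

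If $\gamma>0$, then $N$ has mass function $f(\cdot\mid x^0)$ given $(k,T)$. Each subject is marked, independently of everything else, with probability $\epsilon_m=o(m^{-1/3})$. The counts of marked subjects may be replaced by arbitrary counts before (6) is computed.
\end{itemize}

The separation in (R1) is that of \cite{WZ07}, and it makes $k$ bounded. For $\gamma=0$, (1) is only a working model. Formulas (3)--(5) always refer to the unaltered counts.

Call $t\in(\sigma,\tau)$ \emph{regular} if $\Lambda_0'(t)$ exists and lies in $\operatorname{int}\cC$, and $t$ is a Lebesgue point of $J_\gamma$, of $K_\gamma$, and of the map $t\mapsto Q(t,\cdot)\in L_2$. Almost every $t$ is regular. Continuity of these three maps at $t$ is enough for the Lebesgue point requirement.

\medskip
\noindent\textbf{Theorem 1.} Assume (R1)--(R3), let $0\le\gamma\le1$, and let $t$ be regular. Put $b=\Lambda_0'(t)$ and $J=J_\gamma(t)$. Let $F$ be a two-sided Brownian motion with covariance $K_\gamma(t)$ per unit time.
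\begin{itemize}
\item[\textbf{a)}] Almost surely, (7)--(9) has a sublinear solution, and all sublinear solutions have the same $h=h_\cC$. The process $h_\cC$ is stationary, and $h_\cC(0)$ has a symmetric law with all moments finite.
\item[\textbf{b)}] As $m\to\infty$,
\[
m^{1/3}\{\hL_\cC(t)-\Lambda_0(t)\}\longrightarrow h_\cC(0)
\]
in distribution, and the second moments converge.
\end{itemize}

\noindent PROOF. See Appendices A and B.

\medskip
In particular, for $\gamma>0$ the outliers allowed in (R3) change neither the limit law nor the limiting mean squared error.

\section{Effect of the Inequality Constraints}

By Theorem 1, the limiting risk
\begin{equation}
\mathcal R(\cC)=\lim_{m\to\infty}m^{2/3}\,\E|\hL_\cC(t)-\Lambda_0(t)|_J^2=\E|h_\cC(0)|_J^2 \tag{10}
\end{equation}
exists. The weight $J=J_\gamma(t)$ does not depend on the cone.

\medskip
\noindent\textbf{Theorem 2.} Let $\cC'\subset\cC$ be two cones as in Section 4. Suppose that the assumptions of Theorem 1 hold for $\cC'$, and hence for $\cC$. Let $h_{\cC'}$ and $h_\cC$ be driven by the same $F$.
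\begin{itemize}
\item[\textbf{a)}] The limiting risks satisfy
\begin{equation}
\mathcal R(\cC)-\mathcal R(\cC')\ge\tfrac13\,\E|h_\cC(0)-h_{\cC'}(0)|_J^2. \tag{11}
\end{equation}
\item[\textbf{b)}] If $\cC'\ne\cC$ and $K_\gamma(t)$ is nonsingular, then $\mathcal R(\cC')<\mathcal R(\cC)$.
\end{itemize}

\noindent PROOF. See Appendix C.

\medskip
No relation between $J_\gamma$ and $K_\gamma$ is needed. The result therefore covers robust estimators and working likelihoods alike. The matrix $K_\gamma(t)$ is nonsingular whenever (1) is the true model; see the paragraph after Lemma B.1.

\medskip
\noindent\textbf{Example.} The gain can be large. Take $\gamma=\alpha=0$ and independent Poisson processes with $\Lambda_{0j}=a_j\Lambda_*$, where $a_1>\dots>a_w>0$. Then $J=K_0(t)=\operatorname{diag}(J_*/a_j)$ for some $J_*>0$. Let $\cC$ be the orthant and $\cC'=\{y_1\ge\dots\ge y_w\ge0\}$.

If a cone is generated by a $J$-orthonormal basis $v_1,\dots,v_w$, then (7)--(9) splits into scalar systems. By the scalar formula in Appendix D, the value of $\E|h(0)|_J^2$ is
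\begin{equation}
\E\mathbb Z^2\sum_i(4\,b^TJv_i)^{2/3}, \tag{12}
\end{equation}
where $\mathbb Z$ is the Chernoff variable of Section 6. The orthant is such a cone. So is the cone $\cC''\supset\cC'$ generated by the normalized vectors
\[
v_i\propto\frac{\mathbf e_1+\dots+\mathbf e_i}{J_{11}+\dots+J_{ii}}-\frac{\mathbf e_{i+1}}{J_{i+1,i+1}}\quad(i<w),\qquad v_w\propto\mathbf e_1+\dots+\mathbf e_w,
\]
where the $\mathbf e_i$ are the coordinate vectors. Appendices A and C apply to the pair $\cC'\subset\cC''$ after a linear change of coordinates that turns $\cC''$ into the orthant. Hence $\mathcal R(\cC')$ is at most the value of (12) for $\cC''$.

Now let all $a_j\to1$, and put $\lambda=\Lambda_*'(t)\sqrt{J_*}$. For the orthant, each $b^TJv_i$ tends to $\lambda$. For $\cC''$, the last one tends to $\lambda\sqrt w$ and the others to zero. Therefore
\[
\limsup\ \mathcal R(\cC')/\mathcal R(\cC)\le w^{-2/3}.
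\]

\section{Further Consequences}

\subsection*{6.1. A Single Event Type}

Let $\mathbb Z=\arg\min_u\{W(u)+u^2\}$, where $W$ is a standard two-sided Brownian motion.

\medskip
\noindent\textbf{Corollary 1.} Under the assumptions of Theorem 1 with $w=1$,
\begin{equation}
m^{1/3}\{\hL(t)-\Lambda_0(t)\}\xrightarrow{d}\Big\{\frac{4\Lambda_0'(t)K_\gamma(t)}{J_\gamma(t)^2}\Big\}^{1/3}\mathbb Z. \tag{13}
\end{equation}
For $\gamma=\alpha=0$, (13) also holds for the estimator of Wellner and Zhang \cite{WZ00}, which has no upper bound $L$ and jumps only at inspection times.

\medskip
In the latter case, (3) and (4) are computed from
\[
H_{ll}=\frac1{x^0_l}+\frac{1\{l<k\}}{x^0_{l+1}},\qquad
\psi_l=\frac{N_{l+1}}{x^0_{l+1}}-\frac{N_l}{x^0_l},
\]
with $N_{k+1}/x^0_{k+1}$ read as one. The counting process need not be Poisson.

\subsection*{6.2. Confidence Intervals}

The symmetry of the limit allows the convex hull method of Kuchibhotla, Balakrishnan and Wasserman \cite{KBW}. It requires no estimate of $b$, $J_\gamma$ or $K_\gamma$.

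\medskip
\noindent\textbf{Corollary 2.} Let the assumptions of Theorem 1 hold, with $K_\gamma(t)$ nonsingular. For fixed $q\ge2$, compute (6) on each of $q$ disjoint prespecified groups of $\lfloor m/q\rfloor$ subjects. The interval between the smallest and the largest estimate of $\Lambda_{0j}(t)$ has coverage probability tending to $1-2^{1-q}$.

\medskip
Both corollaries are proved in Appendix D.

\section{Conclusion}

We have derived the pointwise limit law of nonparametric minimum density power divergence estimators for multivariate panel counts under cone constraints. The slope of such an estimator fluctuates on the scale $m^{-1/3}$, so it feels constraints that the true intensity satisfies strictly. Theorem 2 shows that this lowers the weighted risk.

The results require separated inspections and an intensity in the interior of the cone. Theorem 2 concerns the loss $|\cdot|_J^2$ and does not assert a gain in each coordinate. Active constraints, covariates and an estimated frailty variance are not treated.

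\appendix

\section{The Limiting System}

\noindent\textbf{Lemma A.1.} Let $(g,R)$ and $(\tilde g,\tilde R)$ be solutions driven by $F$ and $\tilde F$, and put $D=R-\tilde R-(F-\tilde F)$. For every smooth $\varphi\ge0$ with compact support in the interval,
\begin{multline}
\int\varphi|g-\tilde g|_J^2\,du+\int\varphi\,(R\cdot d\tilde g+\tilde R\cdot dg)\\
=\int\varphi'\,D\cdot(g-\tilde g)\,du-\int\varphi\,(F-\tilde F)\cdot d(g-\tilde g). \tag{A.1}
\end{multline}
Both terms on the left are nonnegative, and
\begin{equation}
\int\varphi'\,D\cdot(g-\tilde g)\,du=\tfrac12\int\varphi''|D|_{J^{-1}}^2\,du. \tag{A.2}
\end{equation}

\begin{proof}
By (8) and (9), the nonnegative measures $R\cdot dg$ and $\tilde R\cdot d\tilde g$ vanish. Hence
\[
(D+F-\tilde F)\cdot d(g-\tilde g)=-R\cdot d\tilde g-\tilde R\cdot dg.
\]
By (7), $D$ is locally Lipschitz with $D'=-J(g-\tilde g)$. Multiplying the display by $\varphi$ and integrating the term in $D$ by parts gives (A.1). Identity (A.2) follows from $D\cdot(g-\tilde g)=-\frac12(|D|^2_{J^{-1}})'$.
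\end{proof}

\noindent\textbf{Lemma A.2.} There is $\eta_0\in(0,1/3]$, depending only on $(\cC,b,J)$, with the following property. Let $0<\eta\le\eta_0$, and let $(g,R)$ be a solution on $[u_0-r,u_0+r]$ with
\[
|h|\le\eta r,\qquad |F-F(u_0)|\le\eta^4r^2
\]
on that interval. Then $|h|\le\eta r/2$ and $|R|\le r^2$ on $[u_0-r/2,u_0+r/2]$.

\begin{proof}
Replace $h$, $R$ and $F$ by $h(u_0+r\,\cdot)/r$, $R(u_0+r\,\cdot)/r^2$ and $\{F(u_0+r\,\cdot)-F(u_0)\}/r^2$. We may then take $u_0=0$, $r=1$ and $F(0)=0$. We apply Lemma A.1 with $\tilde g(u)=bu$ and $\tilde R=\tilde F=0$, so that $D=R-F$.

Since $b\in\operatorname{int}\cC$, there is $\beta>0$ with $b\cdot z\ge\beta|z|$ on $\cC^*$. Since the coordinates of $g$ are nondecreasing, the variation of $h$ on an interval of length $\ell$ is at most $C(\ell+\eta)$.

We first bound $R$. Fix $|u_1|\le7/8$ and put $\rho=|R(u_1)|$. Let $\ell=A\eta\le1/8$, with $A\ge1$ chosen below. By (7), on $[u_1-\ell,u_1+\ell]$ both $R$ and $D$ are within $\delta=C(\eta\ell+\eta^4)$ of $R(u_1)$. Take $\varphi(u)=\varphi_0((u-u_1)/\ell)$, where $\varphi_0$ is a fixed smooth probability density supported in $[-1,1]$. Dropping the first term of (A.1) gives
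\[
\beta\ell(\rho-\delta)\le C_1\eta(\rho+\delta)+C\eta^4\ell,
\]
where $C_1=\int|\varphi_0'|$. With $A=1+2C_1/\beta$, this yields $\rho\le3\delta+C\eta^4$. Thus $|R|$ and $|D|$ are at most $C\eta^2$ on $[-7/8,7/8]$.

Next take a fixed $\varphi$ supported in $[-7/8,7/8]$ and equal to one on $[-3/4,3/4]$. Then (A.1) and (A.2) give $\int_{-3/4}^{3/4}|h|^2\le C\eta^4$. Suppose that $|h_j(u)|=a$ for some $|u|\le1/2$. By monotonicity of $g_j$, we have $|h_j|\ge a/2$ on an adjacent interval of length $a/(2b_j)$. This length is at most $1/4$ when $\eta_0$ is small. Hence $a^3\le C\eta^4$.

It remains to choose $\eta_0$ so small that $A\eta_0\le1/8$, $C\eta_0^{1/3}\le1/2$ and $C\eta_0^2\le1$.
\end{proof}

Now let $F$ be a Brownian motion, possibly degenerate. Let $\varrho(u)$ be the least $r\in\{1,2,4,\dots\}$ such that
\[
\sup_{|v|\le r'}|F(u+v)-F(u)|\le\eta_0^4r'^2\quad\text{for all }r'\in\{r,2r,4r,\dots\}.
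\]
The law of $\varrho(u)$ does not depend on $u$. The reflection principle and a union bound give $\Pr\{\varrho(u)>y\}\le Ce^{-y^3/C}$.

\medskip
\noindent\textbf{Lemma A.3.} Every sublinear solution satisfies
\begin{equation}
|h|+|R|\le2\varrho(u)^2\quad\text{on }[u-\tfrac12,u+\tfrac12]. \tag{A.3}
\end{equation}
Almost surely, any two sublinear solutions have the same $g$.

\begin{proof}
By sublinearity, the hypotheses of Lemma A.2 hold with centre $u$ and $\eta=\eta_0$ when $r$ is a large power of two. Applying the lemma repeatedly, down to $r=\varrho(u)$, gives (A.3).

By the Borel--Cantelli lemma at integer centres, almost surely every sublinear solution has $\sup_{|u|\le n}|R(u)|=O(\log n)$. Take two such solutions. Use Lemma A.1 with $\varphi=\varphi_1(\cdot/n)$, where $\varphi_1$ is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. This gives
\[
\int_{-n/2}^{n/2}|g-\tilde g|_J^2=O(n^{-1}\log^2n).
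\]
Hence $g=\tilde g$ almost everywhere, and so everywhere by right-continuity.
\end{proof}

\section{Proof of Theorem 1}

Write $\hL=\hL_\cC$, $\hat x=x(\hL)$ and $e=\hL-\Lambda_0$. Let $\|\cdot\|$ be the norm of $L_2[\sigma,\tau]$, and let $\|\cdot\|_6$ be the $L_6$ norm of a random variable. We write $P$ for expectation over one subject, $N$ for the unaltered counts, and $\chi$ for the indicator of a mark. If $\gamma=0$, then $\chi=0$ and $\epsilon_m=0$. Constants do not depend on $m$, and statements are for large $m$.

By (R2), there is $c_0>0$ that bounds from below the coordinates of $\Lambda_0(\sigma)$ and of $\Lambda_0(t'+s)-\Lambda_0(t')$ for $\sigma\le t'\le\tau-s$. Thus all entries of $x^0$ lie in $[c_0,L]$. Put $\mathcal X=[0,2L]^{wk}$. We write $B(n)$ for a bound of the form $C(1+\bar n)$ if $\gamma=0$, and for a constant if $\gamma>0$.

\subsection*{Two preliminary lemmas}

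The loss is singular where an increment vanishes. The first lemma replaces it by a Lipschitz minorant.

\medskip
\noindent\textbf{Lemma B.1.} There are $c\in(0,c_0/2]$ and $c_1>0$ such that the following hold.
\begin{itemize}
\item[(i)] There is a function $\tilde V\le V$ on $\mathcal X$, equal to $V$ on $[c,2L]^{wk}$ and $B(n)$-Lipschitz in $x$, with
\[
\E[\tilde V(x,N)-\tilde V(x^0,N)\mid k,T]\ge c_1|x-x^0|^2.
\]
\item[(ii)] On $[c,2L]^{wk}$, the derivatives of $V$ of orders one to three are bounded by $B(n)$. Also $|\partial V/\partial x_{jl}|\le B(n)$ at every $x\in\mathcal X$ with $x_{jl}\ge c$ and $V(x,n)<\infty$.
\end{itemize}

\begin{proof}
Under (1), the total count is negative binomial or Poisson with bounded mean. Hence $f(n\mid x)\le C\theta^{\bar n}$ on $\mathcal X$ for some $\theta<1$. We have
\[
\frac{\partial V}{\partial x_{jl}}=\sum_{n'}f^{1+\gamma}(n'\mid x)u_{jl}(n')-f^\gamma(n\mid x)u_{jl}(n),\qquad
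u_{jl}(n)=\frac{n_{jl}}{x_{jl}}-\frac{1+\alpha\bar n}{1+\alpha\bar x}.
\]
These formulas give (ii) for any fixed $c>0$. Since $\sum_{n'}f(n'\mid x)n'_{jl}=x_{jl}$, they also give the one-sided bound
\[
\partial V/\partial x_{jl}\le1+f^\gamma(n\mid x)(1+\alpha\bar n)\le B_0(n).
\]
Here $B_0$ has the same form as $B$ and does not depend on $c$. Therefore
\[
\tilde V(x,n)=V(x\vee c,n)-B_0(n)\sum_{j,l}(c-x_{jl})^+
\]
is a Lipschitz minorant of $V$. The maximum $x\vee c$ is taken entrywise.

Let $M(x)=\E[V(x,N)-V(x^0,N)\mid k,T]$. If $\gamma=0$, the integrand is affine in $N$, so in both cases of (R3) we may compute $M$ under (1). Then $M$ is a Bregman divergence between $f(\cdot\mid x^0)$ and $f(\cdot\mid x)$. Its generator has second derivative $p^{\gamma-1}\ge1$ on $(0,1]$. Hence
\[
M(x)\ge\tfrac12\sum_n\{f(n\mid x)-f(n\mid x^0)\}^2\ge c_2|x-x^0|^2.
\]
For the last step, let $1_{jl}$ be the array with a single event, in cell $(j,l)$. Then $x_{jl}=f(1_{jl}\mid x)/f(0\mid x)^{1+\alpha}$, and $f(0\mid x)$ is bounded below on $\mathcal X$.

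This proves the inequality in (i) when all $x_{jl}\ge c$. Otherwise $|x\vee c-x^0|\ge c_0/2$, and the conditional mean in (i) is at least $c_2c_0^2/4-Cc$. For small $c$ this is a positive constant, which suffices because $\mathcal X$ is bounded.
\end{proof}

The function $M$ has a minimum at $x^0$, with uniformly positive definite Hessian. Thus $\E[\psi_l(x^0,N)\mid k,T]=0$, and the block matrix $(H_{ll'})$ is bounded and uniformly positive definite. By (R1), the densities (3)--(5) are bounded and $J_\gamma$ is uniformly positive definite. Also, the symmetric operator
\begin{equation}
(\mathcal H\phi)(t)=J_\gamma(t)\phi(t)+\int Q(t,t')\phi(t')\,dt' \tag{B.1}
\end{equation}
is bounded and coercive on $L_2$, because $\langle\mathcal H\phi,\phi\rangle=\E\sum_{l,l'}\phi(T_l)^TH_{ll'}\phi(T_{l'})$. It therefore has a bounded inverse. If (1) is true, the conditional covariance of $\nabla V$ with the score $(u_{jl})$ is $-\nabla^2M(x^0)$. The Cauchy--Schwarz inequality then shows that $K_\gamma$ is uniformly positive definite too.

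Say that a function of one subject has \emph{size $\delta$} if its absolute value is at most $B(N)\Delta$, where $\Delta$ depends only on $(k,T,\chi)$, $0\le\Delta\le C$ and $\E\Delta^2\le C\delta^2$.

\medskip
\noindent\textbf{Lemma B.2.} Let $\mathcal F$ consist of functions of size $\delta$, and let $a\ge\delta$. Suppose that, for each $\varepsilon\le\delta$, it is covered by $\exp(Ca/\varepsilon)$ brackets whose widths have size $\varepsilon$. Then
\[
\Big\|\sup_{\phi\in\mathcal F}|(\Pm-P)\phi|\Big\|_6\le C\Big\{\sqrt{\frac{a\delta}m}+\frac a{\delta m}+m^{-5/6}\Big\}.
\]

\begin{proof}
The counts have a bounded conditional exponential moment. Hence a function of size $\varepsilon$, divided by a large constant, has Bernstein norm $\{2P(e^{|\phi|}-1-|\phi|)\}^{1/2}$ at most $\varepsilon$. The bracketing integral in this norm is $I\le C\sqrt{a\delta}$. Lemma 3.4.3 of \cite{VW} bounds the mean of the supremum by $Cm^{-1/2}I\{1+I/(\delta^2\sqrt m)\}$. Theorem 2.14.5 of \cite{VW} bounds its $L_6$ norm by a constant times this mean, plus $Cm^{-5/6}$ times the $L_6$ norm of the envelope.
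\end{proof}

We also use that bounded monotone functions can be covered by $\exp(C/\varepsilon)$ brackets of $L_2$ width $\varepsilon$, uniformly over probability measures \cite[Theorem 2.7.5]{VW}.

\subsection*{Step 1: the global rate}

Put
\[
v_\Lambda=\tilde V(x(\Lambda),N)-\tilde V(x^0,N)-2B(N)\chi\,|x(\Lambda)-x^0|.
\]
The last term covers any alteration of marked counts, since $B$ is constant for $\gamma>0$. Lemma B.1(i) and (6) give $\Pm v_{\hL}\le0$.

Let $\delta\ge m^{-1/3}$. If $\delta<\|\Lambda-\Lambda_0\|\le2\delta$, then (R1) gives $Pv_\Lambda\ge\delta^2/C-C\epsilon_m\delta\ge\delta^2/(2C)$. Lemma B.2 applies to this class with $a$ constant and gives the bound $C\sqrt{\delta/m}$. By Markov's inequality and summation over dyadic shells,
\begin{equation}
\Pr(\|e\|>\delta)\le C(m\delta^3)^{-3},\qquad\delta\ge m^{-1/3}. \tag{B.2}
\end{equation}
In particular, $\|e\|$ has $L_6$ norm $O(m^{-1/3})$. Also, the event $\mathcal G_m=\{\|e\|\le cm^{-1/4}\}$ has probability $1-O(m^{-3/4})$.

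On $\mathcal G_m$ the following three facts hold.
\begin{itemize}
\item The error $e$ tends to zero uniformly on compact subsets of $(\sigma,\tau)$, at a deterministic rate. This follows from monotonicity of $\hL$ and continuity of $\Lambda_0$.
\item All entries $\hat x_{jl}$ with $l\ge2$ are at least $c$. To see this, shrink $[T_{l-1},T_l]$ slightly so that it lies in a fixed compact subset of $(\sigma,\tau)$, and use the first fact.
\item We have $\hL_j(\sigma+m^{-1/2})\ge c$ for all $j$. Otherwise $|e_j|>c$ on $[\sigma,\sigma+m^{-1/2}]$, contrary to the definition of $\mathcal G_m$.
\end{itemize}
Fix $I^*=(t_1,t_2]$ with $\sigma<t_1<t_2<\tau$. Choose numbers $\vartheta_m\to0$ with $\vartheta_m\ge m^{-1/6}$, such that $\|e\|\vee\sup_{I^*}|e|\le\vartheta_m$ on $\mathcal G_m$. From now on we work on $\mathcal G_m$.

\subsection*{Step 2: the optimality conditions}

For an interval $I\subset I^*$, let
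\[
S_m(I)=\Pm\sum_l\psi_l(\hat x,N^{\rm obs})\,1\{T_l\in I\},
\]
where $N^{\rm obs}$ denotes the counts used in (6). If $T_l\in I^*$, the increments adjacent to $T_l$ are at least $c$. So these derivatives exist and are bounded by a constant times $B(N^{\rm obs})$.

Replace $d\hL$ on $I^*$ by any $\cC$-valued measure $\mu$ with the same total mass $\hat a=\hL(t_2)-\hL(t_1)$. The result lies in the convex set $\Theta(\cC)$. First-order optimality shows that $d\hL$ minimizes
\[
\int_{I^*}S_m([t,t_2])\cdot\mu(dt)
\]
among these measures.

Let $p(a)$ be the infimum of this integral over $\cC$-valued measures of total mass $a$. The function $p$ is finite, convex and positively homogeneous on $\cC$. By (R2) and Step 1, $\hat a\in\operatorname{int}\cC$. Hence there is $\nu$ with $p(a)\ge-\nu\cdot a$ on $\cC$ and equality at $\hat a$. Put $R_m(t)=S_m([t,t_2])+\nu$. Taking point masses for $\mu$, and then $\mu=d\hL$, gives
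\begin{equation}
R_m(t)\in\cC^*,\qquad\int_{I^*}R_m\cdot d\hL=0,\qquad R_m(t)-R_m(t')=S_m([t,t')), \tag{B.3}
\end{equation}
for $t\le t'$ in $I^*$.

\subsection*{Step 3: expansion of the score}

Let $Y_m(I)=\Pm\sum_l\psi_l(x^0,N)1\{T_l\in I\}$. Let $I_0\subset I^*$ be a deterministic interval of length $r\ge m^{-1/3}$. We claim that, for all intervals $I\subset I_0$,
\begin{equation}
\Big|S_m(I)-Y_m(I)-\int_I\mathcal He\Big|\le C\int_{I_0}|e|^2+Cr\|e\|^2+U_m(I_0), \tag{B.4}
\end{equation}
where, uniformly in $I_0$,
\begin{equation}
\Big\|\sup_{I\subset I_0}|Y_m(I)|\Big\|_6\le C\sqrt{r/m}\le Crm^{-1/3},\qquad\|U_m(I_0)\|_6=o(rm^{-1/3}). \tag{B.5}
\end{equation}

The bound on $Y_m$ is Lemma B.2 with $a=\delta=\sqrt r$. The endpoints of $I$ are bracketed on a grid of mesh $\varepsilon^2$.

To prove (B.4), first replace $\psi_l(\hat x,N^{\rm obs})$ by $\psi_l(\hat x\vee c,N)$. By Step 1, the change is at most
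\[
C\,\Pm\Big[B(N)\big(\chi+1\{T_1\le\sigma+m^{-1/2}\}\big)\sum_l1\{T_l\in I_0\}\Big].
\]
By (R1), its mean is $O(r\epsilon_m+rm^{-1/2})$. The function in brackets has size $\vartheta_m\sqrt r$.

Next consider the functions
\[
\phi_{\Lambda,I}=\sum_l\{\psi_l(x(\Lambda)\vee c,N)-\psi_l(x^0,N)\}\,1\{T_l\in I\},
\]
where $\|\Lambda-\Lambda_0\|\vee\sup_{I^*}|\Lambda-\Lambda_0|\le\vartheta_m$. By Lemma B.1(ii) and the bounded pair densities, they also have size $\vartheta_m\sqrt r$. Bracket $\Lambda$ to accuracy $\varepsilon/\sqrt r$ under the uniform laws on $I_0$ and on $[\sigma,\tau]$, and bracket $I$ as before. This gives $\exp(C\sqrt r/\varepsilon)$ brackets whose widths have size $\varepsilon$.

Apply Lemma B.2 with $a=\sqrt r$ and $\delta=\vartheta_m\sqrt r$, to this class and to the single function above. Both centred terms have $L_6$ norm at most
\[
C\{\sqrt{\vartheta_mr/m}+m^{-5/6}\}=o(rm^{-1/3}).
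\]

Finally, the map $x\mapsto\E[\psi_l(x\vee c,N)\mid k,T]$ is bounded on $\mathcal X$ and has bounded second derivatives near $x^0$. Its first-order Taylor remainder is therefore $O(|x-x^0|^2)$ on all of $\mathcal X$. By (R1), the value of $P\phi_{\Lambda,I}$ at $\Lambda=\hL$ is
\[
\int_I\mathcal He+O\Big(\int_{I_0}|e|^2+r\|e\|^2\Big).
\]
This proves (B.4) and (B.5).

\subsection*{Step 4: the local rate}

Let $t\in(t_1,t_2)$ be regular, with $b=\Lambda_0'(t)$ and $J=J_\gamma(t)$. Define
\begin{gather*}
g_m(v)=\hL(t+v)-\Lambda_0(t),\qquad h_m(v)=g_m(v)-bv,\\
F_m(v)=R_m(t+v)-R_m(t)+J\int_0^vh_m.
\end{gather*}
By (B.3), $(g_m,R_m(t+\cdot))$ is a solution driven by $F_m$ near zero. Write $Y_m(v)=Y_m([t,t+v))$ for $v\ge0$, and $Y_m(v)=-Y_m([t+v,t))$ for $v<0$.

The difference $h_m(v)-e(t+v)$ is deterministic and is $o(|v|)$. Suppose that $|h_m|\le r$ on $[-r,r]$, where $r\ge m^{-1/3}$ is small. Then (B.4) and the Lebesgue point property give, for $|v|\le r$,
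\begin{multline}
\Big|F_m(v)+Y_m(v)+v\int Q(t,t')e(t')\,dt'\Big|\\
\le\omega(r)(r^2+r\|e\|)+Cr\|e\|^2+U_m([t-r,t+r]). \tag{B.6}
\end{multline}
Here $\omega$ is deterministic and $\omega(r)\to0$ as $r\to0$. Under the same supposition, therefore,
\[
\sup_{|v|\le r}|F_m(v)|\le\omega(r)r^2+\Xi_m(r),
\]
where $\Xi_m(r)=\sup_{|v|\le r}|Y_m(v)|+U_m([t-r,t+r])+Cr\|e\|$. By (B.2) and (B.5), $\|\Xi_m(r)\|_6\le Crm^{-1/3}$.

Fix $\eta\le\eta_0$. Choose $r_0$ so small that $\omega(r)\le\eta^4/2$ for $r\le r_0$, and $|h_m(v)-e(t+v)|\le\eta r_0/2$ for $|v|\le r_0$. On $\mathcal G_m$ we then have $|h_m|\le\eta r_0$ on $[-r_0,r_0]$.

Let $1\le A\le r_0m^{1/3}$. By Markov's inequality and a geometric sum, outside an event of probability $C_\eta A^{-6}$,
\[
\Xi_m(r)\le\eta^4r^2/2\quad\text{for all }r=2^{-i}r_0\ge Am^{-1/3}.
\]
We can then apply Lemma A.2 at each of these scales in turn, starting from $r_0$. The conclusion at one scale supplies the bound on $h_m$ needed at the next. We obtain
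\begin{equation}
|h_m(v)|\le\eta(2|v|+Am^{-1/3})\ \text{ for }|v|\le r_0/2,\qquad|R_m(t)|\le4A^2m^{-2/3}. \tag{B.7}
\end{equation}

In particular, $\Pr(\mathcal G_m,\ m^{1/3}|e(t)|>A)\le CA^{-6}$. This also holds for $A>r_0m^{1/3}$, since the event is then empty. Moreover, $e(t)$ is bounded and $m^{2/3}\Pr(\mathcal G_m^c)\to0$. Hence $m^{2/3}|e(t)|^2$ is uniformly integrable.

\subsection*{Step 5: the off-diagonal term}

Let $t'<t''$ be regular, and choose $I^*$ with both points in its interior. By (B.3) and (B.7), $S_m([t',t''))=O_p(m^{-2/3})$. Using (B.2), (B.4) and (B.5), we find
\[
\int_{t'}^{t''}\mathcal He=o_p(m^{-1/3}).
\]
Thus $m^{1/3}\langle\mathcal He,\xi\rangle\to0$ in probability for every step function $\xi$ with regular endpoints. Such functions are dense in $L_2$. For any $\phi\in L_2$,
\[
m^{1/3}|\langle e,\phi\rangle|\le m^{1/3}|\langle\mathcal He,\xi\rangle|+C\,m^{1/3}\|e\|\,\|\mathcal H^{-1}\phi-\xi\|.
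\]
Here $m^{1/3}\|e\|=O_p(1)$, and the last factor can be made arbitrarily small. Taking for $\phi$ the rows of $Q(t,\cdot)$ gives
\begin{equation}
\int Q(t,t')e(t')\,dt'=o_p(m^{-1/3}). \tag{B.8}
\end{equation}

\subsection*{Step 6: passage to the limit}

With $v=um^{-1/3}$, put
\[
\bar g_m(u)=m^{1/3}g_m(v),\qquad\bar R_m(u)=m^{2/3}R_m(t+v),\qquad\bar F_m(u)=m^{2/3}F_m(v).
\]
By (B.5)--(B.8), $\bar F_m(u)=-m^{2/3}Y_m(um^{-1/3})+o_p(1)$, uniformly on bounded sets.

The leading term is a sum of independent centred processes. Each subject has at most one inspection in a window shorter than $s$. Since $t$ is a Lebesgue point of $K_\gamma$, the covariances converge to those of $F$. The exponential moment gives the Lindeberg condition, and the interval brackets of Step 3 give tightness \cite[Theorem 2.11.23]{VW}. Hence $\bar F_m$ converges in law to $F$, locally uniformly.

By (B.7) and Helly's theorem, $\bar g_m$ is tight in $L_{1,\rm loc}$. Also $\bar R_m(0)$ is tight. Take a subsequence along which $(\bar F_m,\bar g_m,\bar R_m(0))$ converges in law, and pass to an almost sure representation. Let $g$ be the right-continuous version of the limit of $\bar g_m$. It is $\cC$-increasing, and $d\bar g_m\to dg$ vaguely. By (7), $\bar R_m$ converges locally uniformly to a continuous function $R$. Therefore (7)--(9) hold in the limit.

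By (B.7), with probability at least $1-C_\eta A^{-6}$ we have $|h(u)|\le\eta(2|u|+A)$ for all $u$. Letting $A\to\infty$ and then $\eta\to0$ shows that the solution is almost surely sublinear. This proves existence. By Lemma A.3, the conditional law of $h$ given $F$ is a point mass. Thus $h=\Phi(F)$ for a measurable map $\Phi$ that does not depend on the subsequence.

The system is invariant under shifts of $u$. By uniqueness, $h$ is stationary, jointly with the increments of $F$. Its moments are finite by (A.3). It has countably many jumps, so stationarity and Fubini's theorem show that it is almost surely continuous at zero. The system is also invariant under
\[
(h(u),R(u),F(u))\mapsto(-h(-u),R(-u),F(-u)),
\]
after taking the right-continuous version. Hence $h(0)$ is symmetric. This proves (a).

Monotone functions that converge in $L_{1,\rm loc}$ converge at each continuity point of the limit. Therefore $m^{1/3}e(t)=\bar g_m(0)\to h(0)$ in law. The uniform integrability in Step 4 completes the proof of (b). \qed

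\section{Proof of Theorem 2}

\subsection*{Part (a)}

Write $h=h_\cC=\Phi(F)$. Call a process $\tilde h$ a \emph{competitor} if it has the following properties:
\begin{itemize}
\item the function $\tilde g(u)=\tilde h(u)+bu$ is $\cC$-increasing;
\item $\tilde h$ is stationary jointly with the increments of $F$;
\item $\sup_{[0,1]}|\tilde h|$ has all moments finite.
\end{itemize}
For a competitor, define
\[
\mathcal A(\tilde h)=\E|\tilde h(0)|_J^2,\qquad
\mathcal B(\tilde h)=\E\int_0^1\tilde h\cdot dF,\qquad
\mathcal E(\tilde h)=\tfrac12\mathcal A(\tilde h)-\mathcal B(\tilde h).
\]
The integral is a pathwise Riemann--Stieltjes integral. It exists because $F$ is continuous and $\tilde h$ has bounded variation. Integration by parts shows that it is integrable. By stationarity, $\E\int_0^a\tilde h\cdot dF=a\mathcal B(\tilde h)$ for every $a>0$.

We first show that $h$ minimizes $\mathcal E$. By (7), $dF=Jh\,du+dR$. Hence
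\[
\int_0^n(\tilde h-h)\cdot dF=\int_0^n(\tilde h-h)\cdot Jh\,du+\big[R\cdot(\tilde h-h)\big]_0^n-\int_{(0,n]}R\cdot d(\tilde g-g).
\]
The last integral is nonnegative by (8) and (9). By (A.3), the boundary term is dominated by a variable whose mean is bounded in $n$. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives
\[
\mathcal B(\tilde h)-\mathcal B(h)\le\E[\{\tilde h(0)-h(0)\}\cdot Jh(0)].
\]
Equivalently,
\begin{equation}
\mathcal E(\tilde h)-\mathcal E(h)\ge\tfrac12\E|\tilde h(0)-h(0)|_J^2. \tag{C.1}
\end{equation}

Next we compute the minimum. For $a>0$, the process $F_a(v)=a^{-1/2}F(av)$ has the same law as $F$. Define
\[
h^a(u)=a\,\Phi(F_a)(u/a).
\]
This is a competitor, because $\cC$ is a cone and the drift $bu$ is unchanged by the rescaling. Clearly $\mathcal A(h^a)=a^2\mathcal A(h)$. Also
\[
\mathcal B(h^a)=\frac1a\,\E\int_0^ah^a\cdot dF=a^{1/2}\,\E\int_0^1\Phi(F_a)\cdot dF_a=a^{1/2}\mathcal B(h).
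\]
By (C.1), the function $a\mapsto\frac12a^2\mathcal A(h)-a^{1/2}\mathcal B(h)$ is smallest at $a=1$. Differentiating gives $\mathcal B(h)=2\mathcal A(h)$. Therefore
\begin{equation}
\mathcal E(h_\cC)=-\tfrac32\,\mathcal R(\cC). \tag{C.2}
\end{equation}

The same identity holds for $\cC'$. Since $\cC'\subset\cC$, the process $h_{\cC'}$ is a competitor for $\cC$. Inserting it in (C.1) gives
\[
\tfrac32\{\mathcal R(\cC)-\mathcal R(\cC')\}\ge\tfrac12\E|h_{\cC'}(0)-h_\cC(0)|_J^2,
\]
which is (11).

\subsection*{Part (b)}

We show that, with positive probability, the solution $g$ for $\cC$ is not $\cC'$-increasing.

Take $b'\in\cC\setminus\cC'$. Choose $\delta\in(0,1)$ so small that $b''=(b-\delta b')/(1-\delta)\in\cC$. Let $g^*$ be the continuous function that equals $bu$ outside $[0,1]$, has slope $b'$ on $[0,\delta]$, and has slope $b''$ on $[\delta,1]$. Then $(g^*,0)$ is a solution driven by the bounded function
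\[
F^*(u)=J\int_0^u\{g^*(v)-bv\}\,dv.
\]
For $n\ge2$, let $E_n$ be the event that
\[
|F-F^*|\le n^{-2}\ \text{ on }[-4n,4n],\qquad|F(u)-F(\pm4n)|\le|u|\ \text{ for }\pm u\ge4n.
\]
The two requirements are independent. The first has positive probability because a nondegenerate Brownian motion has full support. The probability of the second tends to one. So $\Pr(E_n)>0$ for large $n$.

On $E_n$, we have $|F(u+v)-F(u)|\le C+2|v|$ for $|u|\le n$ and all $v$, with $C$ independent of $n$. Hence $\varrho(u)\le C$ for $|u|\le n$. By (A.3), $h$ and $R$ are bounded by a constant on $[-n,n]$. The variation of $g-g^*$ there is at most $Cn$. Lemma A.1 with $\varphi=\varphi_1(\cdot/n)$ now gives
\[
\int_0^\delta|g-g^*|_J^2\le C/n\quad\text{on }E_n.
\]
Consequently $\int_0^{\delta/2}\{g(u+\delta/2)-g(u)\}\,du$ is within $Cn^{-1/2}$ of $\delta^2b'/4$. The latter vector lies outside the closed cone $\cC'$. For large $n$, therefore, $g$ is not $\cC'$-increasing on $E_n$.

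Thus $h_\cC\ne h_{\cC'}$ with positive probability. By right-continuity they then differ on an interval. Joint stationarity and Fubini's theorem show that the right side of (11) is positive. \qed

\section{Proofs of the Corollaries}

\subsection*{Corollary 1}

Let $w=1$, and let $F$ have variance $K$ per unit time. Put
\[
X(u)=F(u)/J+bu^2/2,\qquad G(u)=\int_0^ug-R(0)/J.
\]
By (7), $R/J=X-G$. So the convex function $G$ lies below $X$ and touches it on the support of $dg$. This support is unbounded in both directions, and $G$ is linear on each interval of its complement. Hence $G$ is the greatest convex minorant of $X$. Its slope at zero has the law of $(4bK/J^2)^{1/3}\mathbb Z$; see \cite{GJ}. This proves (13).

Now let $\hL$ be the estimator of \cite{WZ00}. It suffices to prove that $\hL(\tau)=O_p(1)$. Indeed, for large $L$ it then solves (6) with probability as close to one as we wish, and the limit in (13) does not depend on $L$.

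Let $T_i^*$ be the last inspection time of subject $i$, and let $\bar N_i$ be the total count. Optimality under multiplication of $\hL$ by a constant gives $\sum_i\hL(T_i^*)=\sum_i\bar N_i$. By (R1), $\Pr(T_i^*>\tau-s)>0$. Hence $\hL(\tau-s)=O_p(1)$.

Suppose that $d=\hL(\tau)-\hL(\tau-s)>0$, and let $t^*$ be the last jump point of $\hL$. Varying the size of this jump gives
\[
\sum_{i:\,T_i^*\ge t^*}\big(1-N_{il}/\hat x_{il}\big)=0,
\]
where $l$ indexes the interval of subject $i$ that contains $t^*$. That interval starts no later than $\tau-s$, so $\hat x_{il}\ge d$. Thus $d$ is at most the average of $\bar N_i$ over $\{i:T_i^*\ge t^*\}$.

Condition on the inspection times, and order the subjects by decreasing $T_i^*$. The $\bar N_i$ are then independent, with bounded means and variances. By the H\'ajek--R\'enyi inequality, the maximum of their running averages is $O_p(1)$. Hence $d=O_p(1)$. \qed

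\subsection*{Corollary 2}

Step 6, applied to the $q$ groups jointly, shows that their scaled errors converge to independent copies of $h(0)$. By symmetry, it remains to prove that $\Pr\{h_j(0)=0\}=0$.

For almost every $u$, the derivative $y=g'(u)$ exists, lies in $\cC$, and satisfies $y\cdot R(u)=0$ by (9). Since $y\cdot R\ge0$ everywhere, (7) gives
\begin{equation}
y\cdot\{F(u+\delta)-F(u)\}\ge-O(\delta)\quad\text{as }\delta\downarrow0. \tag{D.1}
\end{equation}
For fixed $u$, Blumenthal's zero--one law shows that the limit points of $\delta^{-1/2}\{F(u+\delta)-F(u)\}$ almost surely fill $\mathbb R^w$. By Fubini's theorem, almost surely this holds for almost every $u$. At such $u$, (D.1) forces $y=0$.

Hence $h_j'=-b_j\ne0$ almost everywhere. The zero set of $h_j$ is therefore Lebesgue null, because the derivative vanishes at any nonisolated zero where it exists. Stationarity and Fubini's theorem give $\Pr\{h_j(0)=0\}=0$. The probability that all $q$ estimates fall on the same side of $\Lambda_{0j}(t)$ thus tends to $2^{1-q}$. \qed

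\end{document}
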